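\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Dmin}{\Delta_{\mathsf{min}}}
\newcommand{\Deff}{\Delta_{\mathsf{eff}}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Nin}{N^{\mathsf{in}}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Gap-Adaptive Exploration and the Optimal Price of Corruption\\ in Online Learning with Minimax Regret of $\Theta(T^{2/3})$}
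\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-of-Both-Worlds (BOBW) algorithms for problems with a minimax regret of $\Theta(T^{2/3})$ achieve a regret of $\rho^{1/3}T^{2/3}$ against an adversary and $\rho\log T/\Dmin^2$ in a stochastic environment, where $\rho$ is a problem constant. Their known bounds charge every action at the smallest gap $\Dmin$, and they charge $(C^2\rho\log(T\Dmin/C)/\Dmin^2)^{1/3}$ for a corruption of total size $C$, whenever it occurs. We give a Follow-the-Regularized-Leader algorithm that keeps the adversarial rate and improves both of the other terms. It replaces $\rho/\Dmin^2$ by the value of an experimental design problem involving all the gaps. It removes the horizon from the corruption term, and it pays only $O((\rho/t)^{1/3}/\Dmin)$ for a unit of corruption in round $t$. The regret can thus stay logarithmic under polynomially large corruption. We prove that this price is optimal up to a universal constant for every non-increasing corruption schedule bounded by the gap, and that it cannot be attained under a self-bounding constraint alone. The results apply to partial monitoring, graph bandits, and multi-armed bandits with paid observations.
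\end{abstract}

\section{Introduction}\label{sec:intro}

In online learning, a learner picks one of $k$ actions in each of $T$ rounds, and its regret $\Reg_T$ compares its loss with that of the best fixed action. When feedback is indirect, the actions worth playing may reveal nothing, so information has to be bought. This happens in globally observable partial monitoring~\cite{bartok}, weakly observable graph bandits~\cite{alon}, and multi-armed bandits with paid observations~\cite{seldin}. The minimax regret is then $\Theta(T^{2/3})$, and as in~\cite{TI} we call these \emph{hard problems}.

A \emph{Best-of-Both-Worlds (BOBW)} algorithm~\cite{bubeck} attains the minimax rate and also has logarithmic regret when the losses are i.i.d. The usual tool is \emph{Follow-the-Regularized-Leader (FTRL)}, whose regret in a hard problem consists of a stability term, a penalty term, and a bias term due to forced exploration. Tsuchiya and Ito~\cite{TI} designed a learning rate that equalizes the three. In the problems above, their main theorem~\cite[Theorem~7]{TI} gives $\Reg_T\lesssim\rho^{1/3}T^{2/3}$ in the adversarial regime and
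\begin{equation}\label{eq:old}
\Reg_T\lesssim \frac{\rho}{\Dmin^2}\log(T\Dmin^3)+\Big(\frac{C^2\rho}{\Dmin^2}\log\frac{T\Dmin}{C}\Big)^{1/3}
\end{equation}
under a self-bounding constraint, up to lower-order terms. Here $\rho$ depends on the feedback structure, $\Dmin$ is the smallest suboptimality gap, and $C$ is the amount of corruption. A reduction of Dann, Wei and Zimmert~\cite{dann} gives a similar bound with $\log T$ in both terms. The approach of~\cite{TI} has since been carried over to Follow-the-Perturbed-Leader~\cite{leeyoo} and to contextual problems~\cite{baudry}. To our knowledge, the form of~\eqref{eq:old} has not been improved.

The bound~\eqref{eq:old} leaves room in three places. It treats every action as if its gap were $\Dmin$. The price of a fixed amount of corruption grows without bound in $T$. Finally, it does not distinguish an early corruption from one that arrives after much evidence has been collected.

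\paragraph{Contributions}
We address all three points with one algorithm. Let $C_t$ denote the corruption in round $t$, and let $C=\sum_t\E[C_t]$.

\begin{theorem}[informal version of Theorem~\ref{thm:main}]
In each of the three problems studied in~\cite{TI}, there is a complexity $H\lesssim\rho/\Dmin^2$ depending on all the gaps for which the following holds, up to an additive $O(\rho\log T)$ and terms independent of $T$ and $C$. An FTRL algorithm that knows neither $T$, the gaps, nor the corruption achieves $\Reg_T\lesssim\rho^{1/3}T^{2/3}$ in the adversarial regime, and a bound of the form~\eqref{eq:old} with $H$ in place of $\rho/\Dmin^2$ under a self-bounding constraint. In the corrupted stochastic regime it achieves
\[
\Reg_T\lesssim H\log T+\min\bigg\{\Big(\frac{C^2\rho}{\Dmin^2}\Big)^{1/3},\ \sum_{t=1}^T\Big(\frac{H}{\Dmin t}\Big)^{1/3}\E[C_t]\bigg\}.
\]
\end{theorem}

The gains can be polynomial. The complexity $H$ can be smaller than $\rho/\Dmin^2$ by a factor of order $k$. If an adversary controls the losses in rounds $1,8,27,\dots$, then~\eqref{eq:old} is of order at least $T^{2/9}$, while our bound is $O(\log T)$. We complement the upper bound as follows.

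\begin{theorem}[informal version of Theorems~\ref{thm:lb1} and~\ref{thm:lb2}]
On a family of weakly observable graphs, both terms in the minimum are optimal up to universal constants, the second for every non-increasing schedule with $\E[C_t]\le\Dmin$. Under a self-bounding constraint alone, no algorithm with the stochastic guarantee in~\eqref{eq:old} can avoid the second logarithm there.
\end{theorem}

Two ideas lead to the upper bound. First, we match stability, penalty, and bias through the shape of the regularizer, which is a $2/3$ power minimized over exploration designs. The learning rate can then be deterministic. Second, since the self-bounding argument cannot suffice, we construct a Lyapunov function that follows the recovery of the estimated gaps after a corruption. Table~\ref{tab} compares the resulting bounds with earlier ones.

\begin{table}[t]
\centering\small
\caption{Leading terms of BOBW bounds, written as $\rho^{1/3}T^{2/3}$ in the adversarial regime and $H\log T+(C^2H\cdot\text{factor})^{1/3}$ in the corrupted regime. ``MS'' denotes a logarithm of the type in~\eqref{eq:old}, introduced in~\cite{MS}. The factor $\Lambda$ is independent of $T$ and $C$, and $\Lambda H\lesssim\rho/\Dmin^2$ in every row where it appears. The other quantities, and our gap-free additive terms, are given in Sections~\ref{sec:pm}--\ref{sec:paid}.}\label{tab}
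\medskip
\begin{tabular}{lllllc}
\toprule
Setting & Reference & $\rho$ & $H$ & Factor & $t^{-1/3}$ price\\
\midrule
Partial & \cite{TI} & $c_\calG^2\log k$ & $c_\calG^2\log k/\Dmin^2$ & MS & \\
monitoring & Cor.~\ref{cor:pm} & $c_\calG^2\log k$ & $v_\calG(\Delta)\log k$ & $\Lambda$ & \checkmark\\
\midrule
Graph & \cite{dann} & $\delta\log k$ & $\delta\log k/\Dmin^2$ & $\log T$ & \\
bandits & \cite{TI} & $\delta^*\log k$ & $\delta^*\log k/\Dmin^2$ & MS & \\
& \cite{leeyoo} & $\tilde\delta^*\log^3 k$ & $\tilde\delta^*\log^2 k/\Dmin^2$ & MS & \\
& Cor.~\ref{cor:graph} & $\delta^*\log k$ & $\delta^*(\Delta)\log k$ & $\Lambda$ & \checkmark\\
& Cor.~\ref{cor:weak} & $\tilde\delta^*\log k$ & $(\tilde\delta^*(\Delta)+\Dmin^{-2})\log k$ & MS & \\
\midrule
Paid obs. & \cite{TI} & $ck\log k$ & $\max\{c,1\}k\log k/\Dmin^2$ & MS & \\
at cost $c$ & Cor.~\ref{cor:paid} & $ck$ & $c\sum_{i\ne a^*}\Delta_i^{-2}$ & $\Lambda$ & \checkmark\\
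\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $[k]=\{1,\dots,k\}$ with $k\ge2$, $\calP_k$ for the probability simplex, and $e_i$ for its vertices. For every $r>0$, let $\|x\|_r=(\sum_i|x_i|^r)^{1/r}$. We set $\log_+x=\log(e+x)$. The symbols $\lesssim$, $O$ and $\Theta$ in formal statements hide universal constants only.

\paragraph{General online learning framework}
In round $t$ the environment chooses $\ell_t\in[0,1]^k$, possibly at random and depending on the past. The learner draws $A_t\sim p_t\in\calP_k$ with fresh randomness, may pay an observation fee $f_t\ge0$, and receives feedback. Fees occur only in Section~\ref{sec:paid}. The regret is
\[
\Reg_T=\max_{a\in[k]}\E\Big[\sum_{t=1}^T(\ell_{tA_t}+f_t-\ell_{ta})\Big].
\]
We write $\E_t$ for expectation given everything that the learner and the environment generated before round $t$.

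\paragraph{Stochastic, adversarial, and intermediate regimes}
The adversarial regime places no further restriction on the losses. A \emph{gap vector} is a vector $\Delta\in[0,1]^k$ with exactly one zero entry, whose index is $a^*$. We put $\Dmin=\min_{i\ne a^*}\Delta_i$ and $\bar\Delta_i=\max\{\Delta_i,\Dmin\}$.

\begin{definition}
An environment satisfies a \emph{$(\Delta,C,T)$ self-bounding constraint}~\cite{ZS} if $\Reg_T\ge\E[\sum_{t=1}^T\Delta_{A_t}]-C$ for every algorithm. It is in the \emph{corrupted regime} with gap vector $\Delta$ if there are random variables $C_t\ge0$, determined before round $t$, such that
\[
\E_t[\ell_{ti}-\ell_{ta^*}]\ge\Delta_i-C_t\qquad\text{for all $i$ and $t$.}
\]
In the latter case we write $C=\sum_{t=1}^T\E[C_t]$.
\end{definition}

The second definition follows~\cite{dann} and implies the first. The stochastic regime is the case $C_t=0$. If an adversary turns i.i.d.\ losses $\ell'_t$ into $\ell_t$, as in~\cite{lykouris}, one can take $C_t=2\E_t\|\ell_t-\ell_t'\|_\infty$. As in~\cite{ZS,TI}, regret is measured on the losses after corruption.

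\section{Matching stability, penalty, and bias through the regularizer}\label{sec:reg}

This section introduces the regularizer and the tools for its analysis. The proofs are in Appendix~\ref{app:reg}.

\subsection{A regularizer that selects the exploration design}

Fix $m\ge2$, and let $M=m+1$ and $\alpha=m/M\in[2/3,1)$. Fix a nonempty compact convex set $Y\subset(0,\infty)^k$ of \emph{designs}. Informally, $y_i$ is the precision with which design $y$ measures action $i$ per unit of exploration cost. With $\sigma_i(y)=y_i^{-1/2}$ and $u_i(q)=q_i(1-q_i)$, define
\begin{equation}\label{eq:psi}
S_y(q)=\sum_{i=1}^k\big(\sigma_i(y)u_i(q)\big)^\alpha,\qquad
\psi_y(q)=M^{1/3}S_y(q)^{2/(3\alpha)},\qquad
\psi(q)=\min_{y\in Y}\psi_y(q).
\end{equation}
Let $\rho$ be any number with $\rho\ge M\min_{y\in Y}\|\sigma(y)\|_m^2$. For $D\in\R^k$ with $D_{a^*}=0$ and all other entries positive, let
\[
H_y(D)=4M\bigg(\sum_{i\ne a^*}\Big(\frac{\sigma_i(y)+\sigma_{a^*}(y)}{D_i}\Big)^m\bigg)^{2/m},\qquad H(D)=\min_{y\in Y}H_y(D).
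\]

\begin{lemma}\label{lem:size}
For all $q\in\calP_k$, $y\in Y$ and $D$ as above, $\psi(q)^3\le\rho$ and $\psi(q)^3\le H_y(D)\ip{D,q}^2$.
\end{lemma}

Fix $n_0\ge\max\{1,\rho\}$, and let $n_t=n_0+t$ and $\beta_t=n_t^{2/3}$. Given loss estimates with sum $\hL_t=\sum_{s<t}\hl_s$, let $(q_t,y_t)$ be a saddle point of
\begin{equation}\label{eq:ftrl}
\min_{q\in\calP_k}\max_{y\in Y}\ \ip{\hL_t,q}-\beta_t\psi_y(q).
\end{equation}
Thus $q_t$ is the FTRL output for the regularizer $-\beta_t\psi$, and $\psi(q_t)=\psi_{y_t}(q_t)$. Writing $\sigma_{ti}=\sigma_i(y_t)$ and $u_{ti}=u_i(q_t)$, we define
\begin{equation}\label{eq:theta}
V_t=\beta_t\psi(q_t),\qquad g_t=\frac{V_t}{n_t},\qquad
\theta_{ti}=\frac{V_t}{u_{ti}}\cdot\frac{(\sigma_{ti}u_{ti})^\alpha}{S_{y_t}(q_t)}.
\end{equation}

\begin{lemma}\label{lem:kkt}
A saddle point exists, and $q_t\in(0,1)^k$. There is $\mu_t\in\R$ such that for all $i$,
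\[
\hL_{ti}-\mu_t=\tfrac23\theta_{ti}(1-2q_{ti}),\qquad \sum_j\theta_{tj}u_{tj}=V_t,\qquad \theta_{ti}\ge\sigma_{ti}n_t\sqrt{M/V_t}.
\]
\end{lemma}

The number $\theta_{ti}$ measures how much noise FTRL tolerates in coordinate $i$. We require the estimator to satisfy, for all $t,i,j$,
\[
\text{(i)}\ \ \E_t[\hl_{ti}-\hl_{tj}]=\E_t[\ell_{ti}-\ell_{tj}],\qquad
\text{(ii)}\ \ |\hl_{ti}|\le\frac{\theta_{ti}}{12M}\ \text{ and }\ \E_t[\hl_{ti}^{\,2}]\le\frac{\theta_{ti}^2}{Mn_t}.
\]
Stability and penalty are then both of order $g_t$. To state this, we use the FTRL potential
\[
W_t(a)=\max_{q\in\calP_k}\big\{\ip{\hL_t,e_a-q}+\beta_t\psi(q)\big\}=\ip{\hL_t,e_a-q_t}+V_t\ \ge0.
\]

\begin{lemma}\label{lem:step}
Under \textup{(i)} and \textup{(ii)}, for every $a\in[k]$,
\[
\E_t[W_{t+1}(a)]\le W_t(a)-\E_t\ip{\ell_t,q_t-e_a}+3g_t+\E_t[g_{t+1}].
\]
\end{lemma}

\subsection{A Lyapunov function for the corrupted regime}\label{sec:lyap}

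The objects in this subsection are used only in the analysis. Fix a gap vector $\Delta$ and a number $H\ge H(\Delta)$. Let $W_t=W_t(a^*)$, and let $D_{ti}=\hL_{ti}-\hL_{ta^*}$ be the estimated cumulative gaps. The next lemma shows that, while $W_t$ is small, the noise in each $D_{ti}$ is controlled by $D_{ti}$ itself.

\begin{lemma}\label{lem:geom}
We have $V_t\le3W_t$, and $W_t\le2V_t$ if $q_{ta^*}\ge1/2$. For every $i\ne a^*$,
\[
D_{ti}\ge-W_t\qquad\text{and}\qquad\theta_{ti}+\theta_{ta^*}\le\tfrac32|D_{ti}|+12W_t.
\]
\end{lemma}

Let $y^*$ attain $H(\Delta)$. Let $\omega$ be the probability vector on $[k]\setminus\{a^*\}$ with $\omega_i$ proportional to $((\sigma_i(y^*)+\sigma_{a^*}(y^*))/\Delta_i)^m$. Define
\[
\eps_t=\Big(\frac{H}{\Dmin n_t}\Big)^{1/3},\quad w_t=\frac{H}{\eps_t^2}=\eps_tn_t\Dmin,\quad
z_{ti}=\frac{D_{ti}}{\Delta_i}+20\eps_tn_t,\quad Z_t=\Big(\sum_{i\ne a^*}\omega_iz_{ti}^{-m}\Big)^{1/m},
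\]
with $Z_t=\infty$ if some $z_{ti}\le0$. Without corruption, each $D_{ti}/\Delta_i$ grows by at least one per round in expectation. So $1/Z_t$ can be read as the number of rounds of evidence currently held in favor of $a^*$. Our Lyapunov function is
\begin{equation}\label{eq:F}
F_t=\eps_tW_t+\min\{Hn_tZ_t+\eps_tW_t,\ 2\eps_tw_t\}.
\end{equation}
The minimum switches off $Z_t$ in the states where Lemma~\ref{lem:geom} does not control its noise.

\begin{lemma}\label{lem:drift}
In the corrupted regime, under \textup{(i)} and \textup{(ii)}, every round with $\eps_t\le1/4$ satisfies
\[
\E_t[F_{t+1}]-F_t\le-\frac{g_t}{882}+\frac{18H}{n_t}+3\eps_tC_t+2\eps_t\big(3g_t+\E_t[g_{t+1}]\big).
\]
\end{lemma}

\section{Best-of-both-worlds framework for hard problems}\label{sec:main}

\begin{algorithm}[t]
\textbf{input:} design set $Y$, exponent $m$, offset $n_0$, constant $b\ge0$

\For{$t=1,2,\dots$}{
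Solve~\eqref{eq:ftrl} for $(q_t,y_t)$, and compute $V_t$ and $\theta_t$ by~\eqref{eq:theta}.

Set the exploration budget $\gamma_t=6(V_t+b)/n_t$.

Play according to $q_t$, spending at most $\gamma_t$ in expectation on exploration.

Build the estimate $\hl_t$ from the feedback.
}
\caption{FTRL with the design regularizer~\eqref{eq:psi}}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} gives the procedure, whose last two lines depend on the problem. The remaining condition is that the exploration respects its budget:
\[
\text{(iii)}\ \ p_t\ge q_t/2\quad\text{and}\quad\E_t[\ell_{tA_t}+f_t]\le\E_t\ip{\ell_t,q_t}+\gamma_t.
\]

\begin{theorem}\label{thm:main}
Suppose that Algorithm~\ref{alg} satisfies \textup{(i)--(iii)}, and let $\kappa=n_0+b\log(1+T/n_0)$. For a gap vector $\Delta$ and any $H\ge H(\Delta)$, let
\[
\Deff=\max\big\{\Dmin,\sqrt{\rho/H}\big\},\qquad\Lambda=\log_+\frac{\Deff}{\Dmin},\qquad R_0=H\log_+\frac{T\Deff}{H}+\kappa.
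\]
\begin{enumerate}
\item[\textup{(a)}] In the adversarial regime, $\Reg_T\lesssim\rho^{1/3}T^{2/3}+\kappa$.
\item[\textup{(b)}] Under a $(\Delta,C,T)$ self-bounding constraint,
$\Reg_T\lesssim R_0+\big(C^2H\log_+(T\Deff/C)\big)^{1/3}$, where the last term is zero if $C=0$.
\item[\textup{(c)}] In the corrupted regime, for every $\lambda\in(0,1]$,
\begin{equation}\label{eq:sched}
\Reg_T\lesssim R_0+\frac{\Lambda H}{\lambda^2}+\sum_{t=1}^T\min\Big\{\lambda,\Big(\frac{H}{\Dmin t}\Big)^{1/3}\Big\}\E[C_t],
\end{equation}
and also
\begin{equation}\label{eq:budget}
\Reg_T\lesssim R_0+(C^2H\Lambda)^{1/3}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Our conditions are not formally comparable with those of~\cite[Theorem~7]{TI}, but they hold in all three of its applications. In each of them $H(\Delta)\lesssim\rho/\Dmin^2$, so one admissible choice is $H=\Theta(\rho/\Dmin^2)$ with $\Deff=\Dmin$. Then (b) recovers~\eqref{eq:old}, and (c) gives
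\begin{equation}\label{eq:worst}
\Reg_T\lesssim\frac{\rho}{\Dmin^2}\log_+\frac{T\Dmin^3}{\rho}+\min\bigg\{\Big(\frac{C^2\rho}{\Dmin^2}\Big)^{1/3},\ \sum_{t=1}^T\min\Big\{1,\frac{(\rho/t)^{1/3}}{\Dmin}\Big\}\E[C_t]\bigg\}+\kappa.
\end{equation}
A smaller $H$ never makes the corruption term worse in order, because $\Lambda H\lesssim H\Deff^2/\Dmin^2=\max\{H,\rho/\Dmin^2\}$.

The following lemma verifies the conditions for forced exploration. It and the corollaries below are proved in Appendix~\ref{app:cases}.

\begin{lemma}\label{lem:forced}
Let $Y\subseteq[B^{-2},1]^k$. Suppose that for each $y\in Y$ there is $\pi(y)\in\calP_k$ with the following property. For all $q\in\calP_k$ and $\gamma\in(0,1/2]$, playing $(1-\gamma)q+\gamma\pi(y)$ yields an estimator that satisfies \textup{(i)} and
\begin{equation}\label{eq:forced}
\E_t[\hl_{ti}^{\,2}]\le\sigma_i(y)^2/\gamma,\qquad|\hl_{ti}|\le B\sigma_i(y)/\gamma\qquad\text{for all }i.
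\end{equation}
Take $m=\max\{2,\log k\}$, $\rho=e^2MB^2$, $b=MB^2$, $n_0=24^3\rho+24b$ and $p_t=(1-\gamma_t)q_t+\gamma_t\pi(y_t)$. Then \textup{(i)--(iii)} hold, $\kappa\lesssim\rho\log_+(T/\rho)$, and
\[
H(\Delta)\lesssim\log k\cdot\min_{y\in Y}\max_{i\in[k]}\frac{1}{y_i\bar\Delta_i^2}.
\]
\end{lemma}

This $\kappa$ is absorbed by the first term of~\eqref{eq:worst}, since $\log_+x\le\log_+(x\Dmin^3)+3\log(1/\Dmin)$. It can also be dropped from (a), since $\Reg_T\le T$ when there are no fees.

\section{Case study (1): Globally observable partial monitoring}\label{sec:pm}

\paragraph{Problem setting}
A game $\calG$ has a loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a feedback matrix $\Phi\in\Sigma^{k\times d}$. The environment picks an outcome $x_t\in[d]$, the losses are $\ell_{ti}=\mathcal L_{ix_t}$, and the learner sees only $\Phi_{A_tx_t}$. We assume that there is $G\colon[k]\times\Sigma\to\R^k$ with
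\[
\sum_{a=1}^k\big(G(a,\Phi_{ax})_i-G(a,\Phi_{ax})_j\big)=\mathcal L_{ix}-\mathcal L_{jx}\qquad\text{for all }i,j,x.
\]
Such a function exists in the setting of~\cite{TI}, namely globally observable games whose actions are Pareto optimal and not duplicated~\cite[Lemma~4]{LS}. Let $\bar G_{ai}=\max_{s\in\Sigma}|G(a,s)_i|$ and $c_\calG=\max\{1,k\max_{a,i}\bar G_{ai}\}$. For $\pi\in\calP_k$ with positive entries, let
\[
v_i(\pi)=\sum_{a=1}^k\frac{\bar G_{ai}^2}{\pi_a},\qquad\text{and define}\qquad
v_\calG(\Delta)=\inf_\pi\max_{i\in[k]}\frac{\max\{1,v_i(\pi)\}}{\bar\Delta_i^2}\ \le\ \frac{c_\calG^2}{\Dmin^2}.
\]
The inequality follows by taking $\pi$ uniform.

\paragraph{Algorithm and regret upper bounds}
We use $\hl_t=G(A_t,\Phi_{A_tx_t})/p_{tA_t}$ and the parameters of Lemma~\ref{lem:forced} with $B=2c_\calG$. The set $Y$ consists of those $y\in[B^{-2},1]^k$ for which some $\pi=\pi(y)\in\calP_k$ satisfies $\pi_a\ge1/(2k)$ for all $a$ and $y_iv_i(\pi)\le1$ for all $i$.

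\begin{corollary}\label{cor:pm}
This algorithm satisfies \textup{(a)--(c)} with $\rho=\Theta(c_\calG^2\log k)$, $H=\Theta(v_\calG(\Delta)\log k)$ and $\kappa\lesssim\rho\log_+(T/\rho)$.
\end{corollary}

\section{Case study (2): Weakly observable graph bandits}\label{sec:graph}

\paragraph{Problem setting}
The actions are the vertices of a known directed graph. The loss $\ell_{ti}$ is revealed when $A_t$ lies in the in-neighborhood $\Nin(i)$, which is nonempty for every $i$. The graph is weakly observable if some vertex has no self-loop and also lacks an edge from some other vertex. Define
\begin{equation}\label{eq:lp}
\delta^*(\Delta)=\min\Big\{\sum_jx_j:\ x\ge0,\ \sum_{j\in\Nin(i)}x_j\ge\bar\Delta_i^{-2}\ \text{ for all }i\Big\}.
\end{equation}
With right-hand sides equal to $1$, the value is the fractional domination number $\delta^*$. Hence
\[
\delta^*\le\delta^*(\Delta)\le\min\Big\{\frac{\delta^*}{\Dmin^2},\ \sum_i\bar\Delta_i^{-2}\Big\}.
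\]
Keeping only the constraints for vertices without self-loops gives $\tilde\delta^*(\Delta)$ and the fractional weak domination number $\tilde\delta^*$~\cite{chen21}, which is at most the weak domination number $\delta$.

\paragraph{Algorithm and regret upper bounds}
We use $\hl_{ti}=\ell_{ti}\mathbf 1[A_t\in\Nin(i)]/P_{ti}$, where $P_{ti}=\sum_{j\in\Nin(i)}p_{tj}$, and the parameters of Lemma~\ref{lem:forced} with $B^2=2\delta^*$. The set $Y$ consists of those $y\in[B^{-2},1]^k$ for which some $\pi=\pi(y)\in\calP_k$ satisfies $y_i\le\sum_{j\in\Nin(i)}\pi_j$ for all $i$.

\begin{corollary}\label{cor:graph}
This algorithm satisfies \textup{(a)--(c)} with $\rho=\Theta(\delta^*\log k)$, $H=\Theta(\delta^*(\Delta)\log k)$ and $\kappa\lesssim\rho\log_+(T/\rho)$.
\end{corollary}

For example, suppose that $\delta^*=k/2$, one action has gap $k^{-1/2}$, and the other suboptimal actions have constant gaps. Then $\delta^*(\Delta)=O(k)$, whereas $\delta^*/\Dmin^2=k^2/2$.

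Our stability analysis works one coordinate at a time. This overcomes the obstacle to using the weak domination number described in~\cite[Appendix~F.3]{TI}.

\begin{corollary}\label{cor:weak}
Impose the constraint $y_i\le\sum_{j\in\Nin(i)}\pi_j$ only on vertices without self-loops, and use $B^2=2\tilde\delta^*$ and $b=Mk^2$. Then \textup{(a)} and \textup{(b)} hold with $\rho=\Theta(\tilde\delta^*\log k)$, $H=\Theta((\tilde\delta^*(\Delta)+\Dmin^{-2})\log k)$ and $\kappa\lesssim k^2\log k\log_+T$.
\end{corollary}

\section{Case study (3): Multi-armed bandits with paid observations}\label{sec:paid}

\paragraph{Problem setting}
The learner observes the losses of any set of actions it chooses, and pays a known fee $c_i>0$ for each action $i$ in the set. The analysis in~\cite[Appendix~G]{TI} requires all fees to be equal.

\paragraph{Algorithm and regret upper bounds}
We take $m=2$, the single design $y_i=1/c_i$, $\rho=b=3\sum_ic_i$, and $n_0=\rho+36+324/\min_ic_i^2$. We play $p_t=q_t$ and observe action $i$ with probability $r_{ti}=18(n_t/\theta_{ti}^2+1/n_t)$. The estimate is $\hl_{ti}=\ell_{ti}/r_{ti}$ if $i$ is observed and $0$ otherwise.

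\begin{corollary}\label{cor:paid}
This algorithm satisfies \textup{(a)--(c)} with
\[
\rho=3\sum_ic_i,\qquad H=24\sum_{i\ne a^*}\frac{c_i+c_{a^*}}{\Delta_i^2},\qquad\kappa\lesssim\rho\log_+T+\max_ic_i^{-2}.
\]
\end{corollary}

For equal fees $c$, the leading adversarial term is $(ck)^{1/3}T^{2/3}$, without the factor $(\log k)^{1/3}$ of~\cite{seldin,TI}. Unlike those bounds, ours has an additive constant that diverges as $c\to0$.

\section{Lower bounds}\label{sec:lb}

Let $\mathsf{Star}(\delta,r)$ be the graph with $\delta$ \emph{hubs}, each of which observes itself and $r\ge2$ \emph{leaves} of its own. Leaves observe nothing. This graph is weakly observable, with $k=\delta(r+1)$ and $\delta^*=\tilde\delta^*=\delta$. Both theorems below are proved in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb1}
Let $r\ge\max\{\delta,2^{12}\}$ and $\varrho=\delta\log r=\Theta(\delta^*\log k)$. Let $0<\Dmin\le1/4$ and $\Dmin\ge\bar C_1\ge\dots\ge\bar C_T\ge0$. For every algorithm on $\mathsf{Star}(\delta,r)$, there is an environment in the corrupted regime with minimum gap $\Dmin$ and $\E[C_t]=\bar C_t$ such that
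\[
\Reg_T\gtrsim\sum_{\varrho/\Dmin^3\le t\le T}\frac{(\varrho/t)^{1/3}}{\Dmin}\,\bar C_t.
\]
In particular, if $4\varrho/\Dmin^2\le C\le T\Dmin$, a total corruption of at most $C$ can force $\Reg_T\gtrsim(C^2\varrho/\Dmin^2)^{1/3}$.
\end{theorem}

The rounds $t<\varrho/\Dmin^3$ contribute at most $\varrho/\Dmin^2$ to the sum in~\eqref{eq:worst}, which its first term absorbs. Both corruption terms in~\eqref{eq:worst} are therefore tight. The next theorem shows that (c) cannot be extended to the setting of (b).

\begin{theorem}\label{thm:lb2}
For every $A\ge1$ there is $A'$ with the following property. Suppose that an algorithm on $\mathsf{Star}(1,2)$ has $\Reg_T\le A\eps^{-2}\log_+(T\eps^3)$ in every stochastic environment with minimum gap $\eps$, for all $\eps>0$. Let $0<\Dmin\le1/4$ and $J=\log(T\Dmin/C)$, and assume $J\ge A'$ and $C/\Dmin\ge A'J$. Then some environment with a $(\Delta,C,T)$ self-bounding constraint and minimum gap $\Dmin$ forces
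\[
\Reg_T\ge\frac1{A'}\Big(\frac{C^2J}{\Dmin^2}\Big)^{1/3}.
\]
\end{theorem}

\section{Conclusion and future work}

We obtained a BOBW algorithm for hard problems that adapts to all the gaps and whose price of corruption is optimal in the worst case, in terms of both the budget and the schedule. Two questions remain. Our lower bounds use leaves with equal gaps, and we do not know whether the factor $\Lambda$ is needed for general gap vectors. We have also not proved (c) with the weak domination number, since an action observed only through its own plays need not satisfy (ii).

\begin{thebibliography}{99}\small
\bibitem{abernethy} J.~Abernethy, C.~Lee, and A.~Tewari. Fighting bandits with a new kind of smoothness. \emph{NeurIPS}, 2015.
\bibitem{alon} N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren. Online learning with feedback graphs: Beyond bandits. \emph{COLT}, 2015.
\bibitem{bartok} G.~Bart\'ok, D.~P\'al, and C.~Szepesv\'ari. Minimax regret of finite partial-monitoring games in stochastic environments. \emph{COLT}, 2011.
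\bibitem{baudry} D.~Baudry, N.~Boyer, and P.~Rebeschini. Linear contextual bandits with paid observations. arXiv:2510.07424.
\bibitem{bubeck} S.~Bubeck and A.~Slivkins. The best of both worlds: Stochastic and adversarial bandits. \emph{COLT}, 2012.
\bibitem{bucca} S.~Buccapatnam, A.~Eryilmaz, and N.~Shroff. Stochastic bandits with side observations on networks. \emph{SIGMETRICS}, 2014.
\bibitem{chen24} H.~Chen, Y.~He, and C.~Zhang. On interpolating experts and multi-armed bandits. \emph{ICML}, 2024.
\bibitem{chen21} H.~Chen, Z.~Huang, S.~Li, and C.~Zhang. Understanding bandits with graph feedback. \emph{NeurIPS}, 2021.
\bibitem{dann} C.~Dann, C.-Y.~Wei, and J.~Zimmert. A blackbox approach to best of both worlds in bandits and beyond. \emph{COLT}, 2023.
\bibitem{ito21} S.~Ito. On optimal robustness to adversarial corruption in online decision problems. \emph{NeurIPS}, 2021.
\bibitem{ito22} S.~Ito, T.~Tsuchiya, and J.~Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. \emph{NeurIPS}, 2022.
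\bibitem{ito24} S.~Ito, T.~Tsuchiya, and J.~Honda. Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. \emph{COLT}, 2024.
\bibitem{komiyama} J.~Komiyama, J.~Honda, and H.~Nakagawa. Regret lower bound and optimal algorithm in finite stochastic partial monitoring. \emph{NeurIPS}, 2015.
\bibitem{leeyoo} J.~Lee and H.~Yoo. Nearly linear-time follow-the-perturbed-leader for weakly observable graph bandits. arXiv:2611.04307, 2026.
\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.
\bibitem{lykouris} T.~Lykouris, V.~Mirrokni, and R.~Paes Leme. Stochastic bandits robust to adversarial corruptions. \emph{STOC}, 2018.
\bibitem{MS} S.~Masoudian and Y.~Seldin. Improved analysis of the Tsallis-INF algorithm in stochastically constrained adversarial bandits and stochastic bandits with adversarial corruptions. \emph{COLT}, 2021.
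\bibitem{rouyer} C.~Rouyer and Y.~Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. \emph{COLT}, 2020.
\bibitem{seldin} Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. \emph{ICML}, 2014.
\bibitem{TI} T.~Tsuchiya and S.~Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. \emph{NeurIPS}, 2024. arXiv:2405.20028.
\bibitem{TIH23} T.~Tsuchiya, S.~Ito, and J.~Honda. Best-of-both-worlds algorithms for partial monitoring. \emph{ALT}, 2023.
\bibitem{TIH24} T.~Tsuchiya, S.~Ito, and J.~Honda. Exploration by optimization with hybrid regularizers: Logarithmic regret with adversarial robustness in partial monitoring. \emph{ICML}, 2024.
\bibitem{wu} Y.~Wu, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning with Gaussian payoffs and side observations. \emph{NeurIPS}, 2015.
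\bibitem{ZL} J.~Zimmert and T.~Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. \emph{NeurIPS}, 2019.
\bibitem{ZLW} J.~Zimmert, H.~Luo, and C.-Y.~Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. \emph{ICML}, 2019.
\bibitem{ZS} J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22(28), 2021.
\end{thebibliography}

\appendix

\section{Additional related work}

\paragraph{Best-of-both-worlds algorithms}
Earlier FTRL algorithms for hard problems appear in~\cite{ito22,TIH23,TIH24}. The principle of equalizing the terms of the regret is from~\cite{ito24,TI}. Several parts of our regularizer also have precedents: Tsallis exponents near $1-1/\log k$ are used in~\cite{ZL,dann,TI}, the exponent $2/3$ in~\cite{rouyer}, and regularizers involving both $q_i$ and $1-q_i$ in~\cite{ZLW,ito22}. Choosing the exploration by an optimization in each round is an idea of~\cite{LS}. The potential view of FTRL is standard, see~\cite{abernethy}, and our proof of (b) is the self-bounding argument of~\cite{ZS,MS}.

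\paragraph{Gap-dependent bounds}
For purely stochastic environments, programs like~\eqref{eq:lp} are well known in graph bandits~\cite{bucca,wu}, and the asymptotically optimal regret of partial monitoring was found in~\cite{komiyama}. Those constants can be smaller than our $H$, but the algorithms come with no adversarial guarantee.

\paragraph{Lower bounds}
Ito~\cite{ito21} proved corruption lower bounds for experts and bandits by shrinking the gap on an initial segment of rounds, and raised the question of the remaining logarithm for bandits. Theorem~\ref{thm:lb1} uses this construction with a segment of random length. Its fixed-length step is a minimax bound of the kind proved in~\cite{alon,chen24}, which we prove in the form we need.

\section{Proofs for the regularizer and the Lyapunov function (Section~\ref{sec:reg})}\label{app:reg}

In this appendix we drop the index $t$ where no confusion can arise.

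\subsection{Proof of Lemma~\ref{lem:size}}
Since $1/\alpha=1+1/m$, H\"older's inequality gives, for every positive vector $x$,
\[
\psi_y(q)^3=M\|(\sigma_iu_i)_i\|_\alpha^2\le M\|(\sigma_i/x_i)_i\|_m^2\Big(\sum_ix_iu_i\Big)^2.
\]
Taking all $x_i=1$ and using $\sum_iu_i\le1$ proves the first claim. For the second, take $x_i=D_i$ for $i\ne a^*$ and $x_{a^*}=\min_{i\ne a^*}D_i$. Since $u_i\le q_i$ and $u_{a^*}\le\sum_{i\ne a^*}q_i$, we have $\sum_ix_iu_i\le2\ip{D,q}$. Moreover,
\[
\sum_i(\sigma_i/x_i)^m\le\sum_{i\ne a^*}\frac{\sigma_i^m+\sigma_{a^*}^m}{D_i^m}\le\sum_{i\ne a^*}\Big(\frac{\sigma_i+\sigma_{a^*}}{D_i}\Big)^m.
\]
Together with $\psi\le\psi_y$, this proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:kkt}}
The function $S_y$ is concave in $q$ and $2/(3\alpha)\le1$, so $\psi_y$ is concave in $q$. As a function of $y$, $S_y(q)=\sum_iu_i^\alpha y_i^{-\alpha/2}$ is either zero or a sum of log-convex functions, hence log-convex. Thus $\psi_y(q)$ is convex in $y$. By continuity and compactness, the minimax theorem gives a saddle point.

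Suppose that $q_i=0$, and move a fraction $s$ of the way from $q$ to the uniform distribution. By concavity of the $u_j$, the new value of $S_y$ is at least $(1-s)S_y(q)+cs^\alpha$ for some $c>0$. So $\psi_y$ has derivative $+\infty$ in this direction, and $q$ is not optimal. Hence $q_t\in(0,1)^k$.

Differentiation gives $\beta_t\partial_i\psi_{y_t}(q_t)=\frac23\theta_i(1-2q_i)$, so the first identity is the first-order condition for $q_t$. The second follows from~\eqref{eq:theta}. Finally, let $N=S_{y_t}(q_t)^{1/\alpha}$, so that $V^3=Mn^2N^2$. Since $\sigma_iu_i\le N$,
\[
\theta_i=\frac V{u_i}\Big(\frac{\sigma_iu_i}{N}\Big)^\alpha\ge\frac{\sigma_iV}{N}=\sigma_in\sqrt{M/V},
\]
which is the last claim.\qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
Let $h(x)=(x(1-x))^\alpha$. Writing $v=x(1-x)$ and using $(1-2x)^2=1-4v$ and $\alpha\ge1/2$, we get
\begin{equation}\label{eq:h}
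-h''(x)=\alpha v^{\alpha-2}\big((1-\alpha)(1-4v)+2v\big)\ge\frac{\alpha}{M}v^{\alpha-2}.
\end{equation}
Let $b_i=\frac{2}{3\alpha}\theta_iu_i^{1-\alpha}$. By $\psi\le\psi_{y_t}$ and concavity of $s\mapsto s^{2/(3\alpha)}$, every $p\in\calP_k$ satisfies
\[
\beta_t\psi(p)\le V_t+\sum_ib_i\big(h(p_i)-h(q_i)\big).
\]
Lemma~\ref{lem:kkt} says that $b_ih'(q_i)=\hL_{ti}-\mu_t$. Hence
\begin{equation}\label{eq:coord}
\ip{\hL_{t+1},e_a-p}+\beta_t\psi(p)\le W_t(a)-\ip{\hl_t,q_t-e_a}+\sum_i\phi_i(p_i),
\end{equation}
where $\phi_i(x)=\hl_i(q_i-x)+b_i\big(h(x)-h(q_i)-h'(q_i)(x-q_i)\big)$.

The interval $|x-q_i|\le u_i$ lies in $(0,1)$, and on it $x(1-x)\le2u_i$. There~\eqref{eq:h} gives
\begin{equation}\label{eq:phi}
\phi_i(x)\le\hl_i(q_i-x)-\frac{\theta_i}{12Mu_i}(x-q_i)^2\le\frac{3Mu_i\hl_i^{\,2}}{\theta_i}.
\end{equation}
By the first part of (ii), the middle expression is nonpositive at both endpoints of the interval. As $\phi_i$ is concave and $\phi_i(q_i)=0$, it is nonpositive outside the interval. Thus $\phi_i\le3Mu_i\hl_i^{\,2}/\theta_i$ on all of $[0,1]$. By the second part of (ii), these bounds have total conditional expectation at most $3\sum_i\theta_iu_i/n_t=3g_t$.

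Now take $p=q_{t+1}$ in~\eqref{eq:coord}. Its left-hand side equals $W_{t+1}(a)-(\beta_{t+1}-\beta_t)\psi(q_{t+1})$. This is at least $W_{t+1}(a)-g_{t+1}$, because $\beta_{t+1}-\beta_t\le\beta_{t+1}/n_{t+1}$. Taking expectations and using (i) finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:geom}}
Let $q^s=e_{a^*}+s(q_t-e_{a^*})$. Whenever $q^s\in\calP_k$, the definition of $W$ gives
\[
W\ge s(W-V)+\beta_t\psi(q^s).
\]
For $s\in[0,1)$, concavity gives $u_i(q^s)\ge su_i(q_t)$ for all $i$, so $\beta_t\psi(q^s)\ge s^{2/3}V$. Hence $W\ge V(s^{2/3}-s)/(1-s)$, and letting $s\to1$ yields $W\ge V/3$. If $q_{a^*}\ge1/2$, we may take $s=2$, which yields $W\le2V$. Taking $q=e_i$ in the definition of $W$ gives $D_i\ge-W$.

For the last claim, let $x_j=\hL_{tj}-\mu_t=\frac23\theta_j(1-2q_j)$. Since $1\le|1-2q_j|+4u_j$, we have $\theta_j\le\frac32|x_j|+4\theta_ju_j$, and therefore
\[
\theta_i+\theta_{a^*}\le\tfrac32(|x_i|+|x_{a^*}|)+4V.
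\]
Next, $q_j(1-2q_j)\le u_j$ gives
\[
x_{a^*}=\ip{\hL_t,e_{a^*}-q_t}+\sum_jq_jx_j\le W-V+\tfrac23V=W-V/3.
\]
The numbers $x_i$ and $x_{a^*}$ are not both negative, because $q_i+q_{a^*}\le1$. If exactly one is negative, then $|x_i|+|x_{a^*}|=|D_i|$. Otherwise the sum equals $D_i+2x_{a^*}$. In both cases it is at most $|D_i|+2(W-V/3)$. Hence $\theta_i+\theta_{a^*}\le\frac32|D_i|+3W+3V\le\frac32|D_i|+12W$.\qed

\subsection{Proof of Lemma~\ref{lem:drift}}
Let $d=\ip{\Delta,q_t}$. In the corrupted regime, $\E_t\ip{\ell_t,q_t-e_{a^*}}\ge d-C_t$. Since $\eps_{t+1}\le\eps_t$ and $W_{t+1}\ge0$, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:dW}
\E_t[\eps_{t+1}W_{t+1}]-\eps W\le\eps\big(-d+C_t+3g_t+\E_t[g_{t+1}]\big).
\end{equation}
We also record a consequence of $D_i\ge-W$ and $w=\eps n\Dmin$:
\begin{equation}\label{eq:small}
W\le2w\quad\Longrightarrow\quad z_i\ge18\eps n,\quad\Delta_iz_i\ge|D_i|+16w\ \ (i\ne a^*),\quad HnZ\le\frac{\eps w}{18}.
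\end{equation}
We distinguish cases according to which term attains the minimum in~\eqref{eq:F} in round $t$. In each case we bound $F_{t+1}$ using the same term.

\paragraph{Case 1: the first term attains the minimum.}
Then $W\le2w$, so~\eqref{eq:small} applies, and Lemma~\ref{lem:geom} gives $\theta_i+\theta_{a^*}\le\frac32\Delta_iz_i$. Let $\xi_i=(\hl_i-\hl_{a^*})/(\Delta_iz_i)$. By (ii), Minkowski's inequality and (i),
\[
|\xi_i|\le\frac1{8M},\qquad\E_t[\xi_i^2]\le\frac{9}{4Mn},\qquad\E_t[\xi_i]\ge\frac1{z_i}-\frac{C_t}{18w}.
\]
Since $\eps_tn_t$ is increasing, $z_{t+1,i}\ge z_i(1+\xi_i)>0$. As $(1-1/(8M))^{M+1}\ge1/2$, Taylor's theorem gives $(1+\xi_i)^{-m}\le1-m\xi_i+mM\xi_i^2$. Let $\nu_i=\omega_i(z_iZ)^{-m}$, which is a probability vector. Using $(1+s)^{1/m}\le1+s/m$, we obtain
\[
Z_{t+1}\le Z\Big(1+\sum_i\nu_i(-\xi_i+M\xi_i^2)\Big).
\]
The power mean inequality gives $\sum_i\nu_i/z_i=Z^{-m}\sum_i\omega_iz_i^{-m-1}\ge Z$. Therefore
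\[
\E_t[Z_{t+1}]\le Z-Z^2+\frac{ZC_t}{18w}+\frac{9Z}{4n}.
\]
Multiply by $Hn_{t+1}$, and use $n_{t+1}=n+1\le2n$ and~\eqref{eq:small}:
\begin{equation}\label{eq:dZ}
\E_t[Hn_{t+1}Z_{t+1}]-HnZ\le-HnZ^2+6HZ+\eps C_t\le-\tfrac12HnZ^2+\frac{18H}{n}+\eps C_t.
\end{equation}

It remains to compare the negative terms with $g_t$. Apply Lemma~\ref{lem:size} with $y^*$ and the vector with entries $\Delta_iz_i$ for $i\ne a^*$, for which $H_{y^*}$ equals $H(\Delta)Z^2$. Since $\sum_iD_iq_i=V-W\le V$, this gives
\[
V^3\le Hn^2Z^2(V+20\eps nd)^2.
\]
So either $V\le\eps nd$ or $V\le441Hn^2Z^2$, and in both cases $g_t\le\eps d+441HnZ^2$. Adding~\eqref{eq:dZ} to twice~\eqref{eq:dW} proves the lemma in this case.

\paragraph{Case 2: only the second term attains the minimum.}
By~\eqref{eq:small}, this forces $W>w$. We claim that $d\ge\Dmin/3$. This is clear if $q_{a^*}<1/2$. Otherwise Lemma~\ref{lem:geom} gives $V\ge w/2$. Since $V^3\le Hn^2d^2$ by Lemma~\ref{lem:size} and $w^3=Hn^2\Dmin^2$, we get $d\ge\Dmin/\sqrt8$, proving the claim. It follows that
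\[
g_t\le(Hd^2/n)^{1/3}=\eps\Dmin^{1/3}d^{2/3}\le\tfrac32\eps d.
\]
The quantity $\eps_tw_t$ is proportional to $n_t^{1/3}$, so
\[
2\eps_{t+1}w_{t+1}-2\eps w\le\frac{2\eps w}{3n}=\tfrac23\eps^2\Dmin\le2\eps^2d\le\tfrac12\eps d.
\]
Adding~\eqref{eq:dW} leaves the negative term $-\eps d/2\le-g_t/3$, which proves the lemma.\qed

\section{Proof of the best-of-both-worlds guarantee (Theorem~\ref{thm:main}, Section~\ref{sec:main})}\label{app:main}

For $0\le S\le T$, let $\Gamma_S=\sum_{t\le S}\E[g_t]$. Lemma~\ref{lem:size} gives $g_t\le(\rho/n_t)^{1/3}\le1$.

\paragraph{Step 1: the adversarial regime.}
We have $W_1(a)=\beta_1\psi(q_1)\le n_0^{2/3}\rho^{1/3}+g_1\le n_0+g_1$. Summing Lemma~\ref{lem:step} gives, for every $a$,
\begin{equation}\label{eq:tele}
\sum_{t\le S}\E\ip{\ell_t,q_t-e_a}+\E[W_{S+1}(a)]\le4\Gamma_S+2\kappa.
\end{equation}
Also $\sum_{t\le T}\E[\gamma_t]\le6\Gamma_T+6\kappa$. By (iii),
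\begin{equation}\label{eq:reg}
\Reg_T\le10\Gamma_T+8\kappa.
\end{equation}
Since $\Gamma_T\le\frac32\rho^{1/3}T^{2/3}$, this proves (a).

\paragraph{Step 2: the self-bounding constraint.}
Let $d_t=\ip{\Delta,q_t}$. We claim that if
\begin{equation}\label{eq:hyp}
\sum_{t\le S}\E[d_t]\le20\Gamma_S+16\kappa+2C'
\end{equation}
for some $C'\ge0$, then for all $\lambda\in(0,1]$,
\begin{equation}\label{eq:sb}
\Gamma_S\lesssim\frac H{\lambda^2}\log_+\frac{\lambda^3S\Deff}{H}+\lambda C'+\kappa.
\end{equation}
After replacing $\lambda$ by $\lambda/40$, we may assume $\lambda\le1/40$. By Lemma~\ref{lem:size}, $V_t^3\le Hn_t^2d_t^2$, so $V_t>H/\lambda^2$ implies $g_t\le\lambda d_t$. Since $\rho\le H\Deff^2$ and $n_t\ge t$,
\[
g_t\le\lambda d_t+\min\Big\{\Big(\frac{H\Deff^2}{t}\Big)^{1/3},\frac{H}{\lambda^2t}\Big\}.
\]
The two terms in the minimum cross at $\tau=H/(\lambda^3\Deff)$. Comparing with an integral, the minima sum to at most $3(H/\lambda^2)\log_+(S/\tau)$. Inserting~\eqref{eq:hyp} and absorbing $20\lambda\Gamma_S\le\Gamma_S/2$ proves~\eqref{eq:sb}.

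Under the self-bounding constraint, $p_t\ge q_t/2$ and~\eqref{eq:reg} give~\eqref{eq:hyp} with $S=T$ and $C'=C$. If $C=0$, take $\lambda=1$. Otherwise let $J=\log_+(T\Deff/C)$. If $C\le HJ$, take $\lambda=1$ and note that $C\le(C^2HJ)^{1/3}$. If $C>HJ$, take $\lambda=(HJ/C)^{1/3}$, for which the logarithm in~\eqref{eq:sb} is at most $J+\log J\le2J$. In each case~\eqref{eq:reg} yields (b).

\paragraph{Step 3: the corrupted regime.}
After scaling $\lambda$ by a constant, it suffices to prove~\eqref{eq:sched} for $\lambda\le1/(16\cdot882)$. Let $S$ be the number of rounds $t\le T$ with $\eps_t>\lambda$. These are the first $S$ rounds, and $S\le H/(\lambda^3\Dmin)$. Let $C'=\sum_{t\le S}\E[C_t]$. Applying~\eqref{eq:tele} with $a=a^*$ gives
\begin{equation}\label{eq:prefix}
\sum_{t\le S}\E[d_t]+\E[W_{S+1}]\le4\Gamma_S+2\kappa+C'.
\end{equation}
So~\eqref{eq:hyp} holds, and~\eqref{eq:sb} gives
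\begin{equation}\label{eq:early}
\Gamma_S\lesssim\Lambda H/\lambda^2+\lambda C'+\kappa.
\end{equation}

If $S<T$, sum Lemma~\ref{lem:drift} over $S<t\le T$. The last terms there add up to at most $8\lambda(\Gamma_T-\Gamma_S)+1$ in expectation, and $F_{T+1}\ge0$. Hence
\begin{equation}\label{eq:late}
\frac{\Gamma_T-\Gamma_S}{1764}\le\E[F_{S+1}]+18H\sum_{t=S+1}^T\frac1{n_t}+3\sum_{t=S+1}^T\eps_t\E[C_t]+1.
\end{equation}
Since $\eps_{S+1}\le1$, we have $n_{S+1}\ge H/\Dmin$, so the harmonic sum is at most $1+\log(1+T\Dmin/H)$. Next, $n_{S+1}\le2n_0+H/(\lambda^3\Dmin)$ gives
\[
\eps_{S+1}w_{S+1}=H^{2/3}(\Dmin n_{S+1})^{1/3}\lesssim H/\lambda+n_0.
\]
By~\eqref{eq:prefix} and~\eqref{eq:early},
\[
\E[F_{S+1}]\le\lambda\E[W_{S+1}]+2\eps_{S+1}w_{S+1}\lesssim\Lambda H/\lambda^2+\lambda C'+\kappa.
\]
Now combine~\eqref{eq:reg}, \eqref{eq:early} and, if $S<T$, \eqref{eq:late}. Each $\E[C_t]$ appears with a weight of order $\min\{\lambda,\eps_t\}$, and $\eps_t\le(H/(\Dmin t))^{1/3}$. This proves~\eqref{eq:sched}.

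If $C\ge\Lambda H$, then~\eqref{eq:budget} follows by taking $\lambda=(\Lambda H/C)^{1/3}$. Otherwise, note that~\eqref{eq:prefix} also holds with $S=T$ and $C'=C$. So~\eqref{eq:sb} with $\lambda=1$ gives $\Reg_T\lesssim R_0+C$, and $C\le(C^2H\Lambda)^{1/3}$.\qed

\section{Proofs for the case studies (Sections~\ref{sec:main}--\ref{sec:paid})}\label{app:cases}

\begin{proof}[Proof of Lemma~\ref{lem:forced}]
Since $k^{1/m}\le e$, we have $\|\cdot\|_m\le e\|\cdot\|_\infty$, so $\rho$ is admissible. The bound on $H(\Delta)$ follows in the same way from $M\lesssim\log k$ and $(\sigma_i+\sigma_{a^*})/\Delta_i\le\sigma_i/\bar\Delta_i+\sigma_{a^*}/\bar\Delta_{a^*}$. The bound on $\kappa$ is immediate.

The choice of $n_0$ gives $g_t\le1/24$ and $b/n_t\le1/24$. Hence $\gamma_t\le1/2$, and (iii) holds because losses lie in $[0,1]$. Finally, $\gamma_t\ge V_t/n_t$ and $\gamma_t\ge12\sqrt{bV_t}/n_t$, so Lemma~\ref{lem:kkt} gives
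\begin{equation}\label{eq:tol}
\frac{\theta_{ti}^2}{Mn_t}\ge\frac{\sigma_{ti}^2}{\gamma_t},\qquad\frac{\theta_{ti}}{12M}\ge\sqrt{\frac bM}\,\frac{\sigma_{ti}}{\gamma_t}.
\end{equation}
Thus~\eqref{eq:forced} implies (ii) whenever $b\ge MB^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pm}]
Unless $v_i$ vanishes identically, $1/v_i$ is a multiple of a weighted harmonic mean, hence concave. So the feasible pairs $(y,\pi)$ form a compact convex set, and so does their projection $Y$. The estimator satisfies (i) by the defining property of $G$. From $p_t\ge\gamma\pi$ we get $\E_t[\hl_{ti}^{\,2}]\le v_i(\pi)/\gamma\le\sigma_i^2/\gamma$ and $|\hl_{ti}|\le2c_\calG/\gamma\le B\sigma_i/\gamma$.

Given any positive $\pi$, let $\pi'$ be its average with the uniform distribution. Then $v_i(\pi')\le2\min\{v_i(\pi),c_\calG^2\}$, so $y_i=1/\max\{1,v_i(\pi')\}$ defines an element of $Y$. The minimum in Lemma~\ref{lem:forced} is therefore at most $2v_\calG(\Delta)$.
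\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
The set $Y$ is a polytope, and the estimator is unbiased. Since $P_{ti}\ge\gamma y_i$, both $\E_t[\hl_{ti}^{\,2}]$ and $|\hl_{ti}|$ are at most $\sigma_i^2/\gamma$. This gives~\eqref{eq:forced}, as $\sigma_i\le B$. Let $\pi$ be the average of the normalized optimal solutions of the programs for $\delta^*$ and $\delta^*(\Delta)$. Then $y_i=\sum_{j\in\Nin(i)}\pi_j$ defines an element of $Y$ with $1/(y_i\bar\Delta_i^2)\le2\delta^*(\Delta)$ for all $i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
The bounds on $\rho$ and $H$ follow as above, taking $y_i=1$ at vertices with self-loops. Since $k^2\ge2\tilde\delta^*$, conditions (i) and (iii) hold, and (ii) holds at vertices without self-loops.

Let $i$ have a self-loop. Then $P_{ti}\ge q_{ti}/2$, so $0\le\hl_{ti}\le2/q_{ti}$ and $\E_t[\hl_{ti}^{\,2}]\le2/q_{ti}$. By~\eqref{eq:tol}, $\theta_{ti}/(12M)\ge k/\gamma_t\ge4$. We check that the bound $\phi_i\le3Mu_{ti}\hl_{ti}^{\,2}/\theta_{ti}$ of Appendix~\ref{app:step} still holds. If $q_{ti}>1/2$, then $\hl_{ti}\le4$, and the earlier argument applies. If $q_{ti}\le1/2$, then $\phi_i(x)\le0$ for $x\ge q_{ti}$, and~\eqref{eq:phi} is valid on all of $[0,q_{ti}]$ because $x(1-x)\le u_{ti}$ there.

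The expectation of this bound is at most $6M/\theta_{ti}\le\gamma_t/(2k)$. So Lemma~\ref{lem:step} holds with an extra $\gamma_t/2$ on the right. This changes only the numerical constants in Steps~1 and~2 of Appendix~\ref{app:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:paid}]
Here $M=3$, $\alpha=2/3$ and $\sigma_i=\sqrt{c_i}$, so $\rho$ and $H$ are admissible. Definition~\eqref{eq:theta} becomes $\theta_{ti}^3=3c_in_t^2/u_{ti}\ge12c_in_t^2$. Thus $n_t/\theta_{ti}^2\le(144c_i^2n_t)^{-1/3}\le1/36$, and $r_{ti}\le1$. The estimator is unbiased, and $r_{ti}\ge\max\{36/\theta_{ti},3n_t/\theta_{ti}^2\}$ gives (ii). Since $c_i/\theta_{ti}^2=\theta_{ti}u_{ti}/(3n_t^2)$, the expected fee is $\sum_ic_ir_{ti}=6(V_t+b)/n_t=\gamma_t$, which gives (iii).
\end{proof}

\section{Proofs for the lower bounds (Section~\ref{sec:lb})}\label{app:lb}

In both proofs, hubs always have loss $1$. When losses are i.i.d., we may generate the learner's observations by giving each hub an i.i.d.\ list of loss vectors for its leaves, and revealing the next entry whenever the hub is played. This does not change the law of the actions.

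\subsection{Proof of Theorem~\ref{thm:lb1}}

\paragraph{A segment of fixed length.}
Let $n\ge\varrho/\Dmin^3$ be an integer and $\eps=(\varrho/n)^{1/3}\le\Dmin$, and consider the first $n$ rounds. Under $P_0$, all leaf losses are independent $\mathrm{Ber}(1/2)$ variables. Under $P_j$, leaf $j$ is changed to $\mathrm{Ber}(1/2-\eps)$. Let $s=\lfloor\log r/(8\eps^2)\rfloor$ and $N=\delta(s+1)/8\ge\eps n/64$.

Let $R_j$ be the likelihood ratio of $P_j$ to $P_0$ on the first $s$ entries for leaf $j$. Under $P_0$ the $R_j$ are independent, with mean $1$ and second moment $(1+4\eps^2)^s\le\sqrt r$. Let $\mathcal A_v$ be the event that hub $v$ receives at least $s+1$ of the first $\lfloor N\rfloor$ hub plays. Let $\mathcal B_j$ be the event that leaf $j$ is played more than $n/2$ times and its hub $v(j)$ at most $s$ times. Both $\mathcal A_{v(j)}$ and $\mathcal B_j$ depend on the list of $v(j)$ only through its first $s$ entries.

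The average of $R_j$ over the leaves of one hub has variance at most $r^{-1/2}$ under $P_0$. At most $\delta/8$ of the events $\mathcal A_v$ occur together, and the events $\mathcal B_j$ are disjoint. The Cauchy--Schwarz inequality therefore gives
\[
\frac1{\delta r}\sum_jP_j(\mathcal A_{v(j)})\le\frac1\delta\sum_vP_0(\mathcal A_v)+r^{-1/4}\le\frac14,\qquad
\frac1{\delta r}\sum_jP_j(\mathcal B_j)\le\frac{r^{1/4}}{\delta r}\sum_j\sqrt{P_0(\mathcal B_j)}\le\frac18.
\]
Outside $\mathcal A_{v(j)}\cup\mathcal B_j$, either hubs are played more than $N$ times or leaf $j$ is played at most $n/2$ times. So the regret against $j$ under $P_j$, averaged over $j$, is at least $\frac58\min\{N/2,\eps n/2\}\gtrsim\varrho^{1/3}n^{2/3}$.

\paragraph{A segment of random length.}
Before the game, the environment draws $n\in\{0,\dots,T\}$ with $\Pr[n\ge t]=\bar C_t/\Dmin$. If $n\ge\varrho/\Dmin^3$, it uses $P_j$ in the first $n$ rounds. In all other rounds, leaf $j$ has mean $1/2-\Dmin$ and the other leaves have mean $1/2$. This is a corrupted environment with $a^*=j$ and $C_t=\Dmin\mathbf 1[t\le n]$.

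Given $n$, every round has nonnegative expected regret against $j$. Averaging over $j$ and $n$, some $j$ satisfies
\[
\Reg_T\gtrsim\varrho^{1/3}\,\E\big[n^{2/3}\mathbf 1[n\ge\varrho/\Dmin^3]\big]\ge\tfrac23\varrho^{1/3}\sum_{\varrho/\Dmin^3\le t\le T}t^{-1/3}\Pr[n\ge t],
\]
where we used $\sum_{t\le n}t^{-1/3}\le\frac32n^{2/3}$. The last claim follows by taking $\bar C_t=\Dmin\mathbf 1[t\le C/\Dmin]$.\qed

\subsection{Proof of Theorem~\ref{thm:lb2}}
Let $N=C/\Dmin=Te^{-J}$ and $\eps=(16AJ/N)^{1/3}$. For $A'$ large enough, we have $N\ge2$, $\eps\le1/4$, and $\log_+(T\eps^3)=\log_+(16AJe^J)\le2J$. Leaf $2$ always has loss $1/2$. Leaf $1$ has loss $\mathrm{Ber}(1/2-\eps)$ under $P_1$ and $\mathrm{Ber}(1/2+\eps)$ under $P_2$. Let $U_j$ be the number of rounds in which leaf $j$ is not played. By assumption, the regret under $P_j$ is at most $2AJ/\eps^2=\eps N/8$, so $\E_{P_j}[U_j]\le N/8$.

Let $s=\lfloor J/(22\eps^2)\rfloor$, and let $\mathcal E$ be the event that $U_1\le N/2$ and the hub is played at most $s$ times. On $\mathcal E$ we have $U_2\ge T/2$, so $P_2(\mathcal E)\le e^{-J}/4$. The likelihood ratio of $P_1$ to $P_2$ on one observation has second moment $1+4\eps^2/(1/4-\eps^2)\le1+22\eps^2$ under $P_2$. By Cauchy--Schwarz,
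\[
P_1(\mathcal E)\le\sqrt{(1+22\eps^2)^sP_2(\mathcal E)}\le1/2.
\]
Markov's inequality gives $P_1(U_1\le N/2)\ge3/4$. Hence, with $P_1$-probability at least $1/4$, we have $U_1\le N/2$ and more than $s$ hub plays.

Now let the environment follow $P_1$ until actions other than leaf $1$ have been played more than $N/2$ times, and then change the mean of leaf $1$ to $1/2-\Dmin$. For any algorithm, at most $N/2+1\le N$ such plays precede the change, and each later one costs at least $\Dmin$ in expectation. Thus $\Reg_T\ge\Dmin\E[U_1]-C$. This is the self-bounding constraint with gap $\Dmin$ for both leaf $2$ and the hub.

On the event found above the change never occurs, so the event still has probability at least $1/4$. Each hub play costs at least $1/2$ in expectation, and no round has negative expected regret against leaf $1$. Therefore
\[
\Reg_T\ge\frac{s+1}{8}\ge\frac{J}{176\eps^2}=\frac{(N^2J)^{1/3}}{176(16A)^{2/3}},
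\]
which is the claim for $A'$ large enough.\qed

\end{document}
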